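\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,semicolon,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}

\title{A simple proof of monotonicity for sign-flip score tests in generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverting a sign-flip score test gives confidence sets for generalized linear models that tolerate a misspecified variance. Bisection finds their bounds provided that the p-value is monotone in the null value, and this monotonicity is the main theoretical result of Panarotto, De Santis and Finos. We give a simpler proof, which treats the effective and the standardized statistic together. The observed statistic minus a flipped one is a single inner product, and the sign of its slope follows from the fact that projections do not increase length. In linear models the argument takes three lines and holds at every sample size, also for the standardized test, for which only an asymptotic result was available. In generalized linear models the mean value theorem recovers the same slope. The result covers null values at a fixed distance from the truth as well as local ones. It holds for almost every draw of the flips, and two examples show that some exceptional flips must be excluded.
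\end{abstract}

\section{Introduction}

Model-based confidence intervals in generalized linear models (GLMs) can lose their coverage when the variance is misspecified. The sign-flip score tests of \citet{hemerik} and \citet{desantis} stay asymptotically valid in this situation. \citet{panarotto} therefore proposed to invert them, locating each confidence bound by bisection.

A search of this kind is reliable when the p-value is monotone in the null value \citep{glazer}, which is not automatic for randomization tests \citep{luo}. For linear statistics, the shape of the confidence set can be found by comparing the observed statistic with one transformed statistic at a time. This idea goes back at least to \citet{hartigan}, and appears in regression in \citet{csaji}, \citet{cai} and \citet{xu}. In a GLM the comparison is harder, because the weights and the nuisance estimate move nonlinearly with the null value.

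\citet{panarotto} give three monotonicity results. Their Theorem~2 treats the effective score in linear models by direct calculation. Their Corollary~1 passes asymptotically to the standardized score, through a variance limit from \citet{desantis}. Their main result, Theorem~3, treats GLMs. Its proof combines an assumed expansion of the observed score with self-normalized and multiplier central limit theorems for the flipped score, and then uses the asymptotic equivalence of the two tests. We know of no other proof.

Here we derive all three results from one inequality, (\ref{eq:slope}) below. It gives the sign of the slope of the difference between the observed and the flipped statistic, so their separate distributions are not needed. The only distributional limit in the proof is Lyapunov's theorem, used at the end to check that the event on which the theorem conditions is not negligible.

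The GLM theorem has to be made precise in two respects. Its regularity conditions are not spelled out in the source, so we state a set of them. It is also worded for any fixed flip matrix, although its proof uses limit theorems for random signs. Read literally, that wording is false. We prove the theorem for an explicit class of fixed flips that contains almost every random draw. For local null values, the only ones treated in the original proof, we prove it for every non-degenerate fixed flip.

Section~2 sets up the tests. Section~3 contains the inequality, the theorems and the counter-examples, and Section~4 compares the arguments. All proofs of the theorems are in Appendix~A.

\section{Sign-flip score tests}

Let $Y_1,\dots,Y_n$ be independent responses with fixed covariates $u_i=(x_i,\mathbf z_i^T)^T$. The design matrix $U=(X,Z)$ has full column rank and a fixed number of columns. For $\theta=(\beta,\boldsymbol\gamma)$ and link function $g$, the model has means $\mu_i(\theta)=g^{-1}(\eta_i)$, where $\eta_i=u_i^T\theta$, and working variances $v_i(\theta)$. The true parameter $\theta_*=(\beta_*,\boldsymbol\gamma_*)$ satisfies $\E Y_i=\mu_i(\theta_*)$, while the working variances may be wrong. A subscript $*$ denotes evaluation at $\theta_*$.

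As in the theory of \citet[Section~4]{desantis}, the working dispersions are treated as non-random. A dispersion factor common to all observations may be estimated under each null, since it cancels from every comparison below.

Put $d_i=\partial\mu_i/\partial\eta_i$, $V=\mathrm{diag}\{v_i\}$ and $W^{1/2}=\mathrm{diag}\{d_iv_i^{-1/2}\}$. Let $H$ and $P$ be the orthogonal projections onto the column spaces of $W^{1/2}Z$ and $W^{1/2}U$, and define
\[
 r=(I-H)W^{1/2}X,\qquad e=V^{-1/2}(Y-\boldsymbol\mu).
\]
All of these are functions of $\theta$. For $n$-vectors we use the inner product $\ip{s}{t}=s^Tt/n$ and its norm $\|\cdot\|$. The ordinary Euclidean norm is written $|\cdot|$.

The fit $\theta_b=(b,\hat{\boldsymbol\gamma}_b)$ under $H_0:\beta=b$ solves the nuisance score equations, which read $He=0$. The full fit $\hat\theta=\theta_{\hat\beta}$ solves $Pe=0$. For a diagonal matrix $F$ with entries $f_i=\pm1$, the effective and the standardized statistic are
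\[
 S(F)=\sqrt n\,\ip{Fr}{e},\qquad S^*(F)=\frac{S(F)}{\|(I-H)Fr\|},
\]
evaluated at $\theta_b$, with $0/0=0$.

Choose either statistic, and let $E_b=E_b(F)$ be the event that its value at $F$ is strictly smaller than its value at $I$. Given flips $F_1=I,F_2,\dots,F_w$ shared by all null values, the p-value against $\beta>b$ is
\begin{equation}\label{eq:p}
 p(b)=1-\frac1w\sum_{j=1}^w 1\{E_b(F_j)\},
\end{equation}
as in \citet[Appendix~A.1]{panarotto}. We discuss this alternative only, since the other one follows on replacing $X$ by $-X$.

\section{Monotonicity in flipscores}

By (\ref{eq:p}), it suffices to show for each flip that $E_{b'}$ implies $E_b$ when $b<b'$. For the effective statistic let $a=(I-H)Fr$. For the standardized statistic let $a$ be the same vector rescaled to have norm $\|r\|$, unless it is zero. Since $He=0$ at the null fit, in both cases
\[
 E_b=\{G(\theta_b)>0\},\qquad\text{where}\quad G=\ip{r-a}{e}.
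\]
In both cases, moreover, $H(r-a)=0$ and $\|a\|\le\|r\|$. Therefore
\begin{equation}\label{eq:slope}
 \kappa:=\ip{r-a}{W^{1/2}X}=\ip{r-a}{r}\ \ge\ \tfrac12\|r-a\|^2,
\end{equation}
because $2\ip{r-a}{r}=\|r-a\|^2+\|r\|^2-\|a\|^2$. The proofs consist in showing that $b\mapsto G(\theta_b)$ has slope $-\kappa$. In linear models this is exact.

\begin{theorem}\label{thm:lm}
Suppose that the link is the identity and that the working variances do not depend on $\theta$. Then, for every response vector, every set of flips and either statistic, $p$ is non-decreasing on $\mathbb R$.
\end{theorem}

This contains Theorem~2 and Corollary~1 of \citet{panarotto}, and removes the limit $n\to\infty$ from the latter. For GLMs we use the following version of the usual regularity conditions.

\begin{assumption}\label{ass}
There are a compact convex set $\Theta\ni\theta_*$ and numbers $M_i\ge1$, with $n^{-1}\sum_iM_i^k$ bounded in $n$ for each $k$, such that:
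\begin{enumerate}
\item[(i)] on $\Theta$, the functions $\mu_i,d_i,v_i$ and their first two derivatives are continuous and bounded by $M_i$, and $|d_i|,v_i\ge1/M_i$;
\item[(ii)] $|u_i|\le M_i$, $\E|Y_i|^3\le M_i$ and $\Var(Y_i)\ge1/M_i$;
\item[(iii)] the eigenvalues of $U^TU/n$ are bounded away from zero;
\item[(iv)] $\hat\theta\in\Theta$ with probability tending to one.
\end{enumerate}
Null values $b$ range over those with $\theta_b\in\Theta$.
\end{assumption}

The set $\Theta$ need not be small, the link need not be canonical, and the covariates need not be bounded. For example, logistic and Poisson models with nonsingular Gaussian covariates satisfy (i)--(iii) almost surely on any compact $\Theta$, with $M_i=\exp\{K(1+|u_i|)\}$ and $K$ large.

A \emph{fixed flip} is a non-random flip matrix $F$ for each $n$. We call it
\begin{itemize}
\item \emph{non-degenerate} if $\liminf_n\|(I-P_*)Fr_*\|>0$;
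\item \emph{balanced} if $\|PFr\|\to0$ and $\ip{Fr}{\E e}\to0$ uniformly on $\Theta$.
\end{itemize}
The first condition says that flipping moves $r$ out of the span of the weighted covariates. The second, which implies the first, says that the signs are asymptotically uncorrelated with certain functions of the design. The flips used by the test have both properties.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, flips with independent uniform signs are balanced with probability one.
\end{proposition}

We can now state the main theorem.

\begin{theorem}\label{thm:glm}
Suppose that Assumption~\ref{ass} holds. Let $\beta_A$ and $\beta_B$ be null values, possibly depending on $n$ and on the data, with $\beta_A<\beta_B<\hat\beta$ with probability tending to one. Let $F$ be a fixed flip such that either
\begin{enumerate}
\item[(a)] $F$ is balanced, or
\item[(b)] $F$ is non-degenerate and $\beta_A\to\beta_*$ in probability.
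\end{enumerate}
Then, for the effective and for the standardized statistic,
\begin{equation}\label{eq:main}
 \Pr\left(E_{\beta_A}\mid E_{\beta_B}\right)\longrightarrow1 .
\end{equation}
If $w$ is fixed and each of $F_2,\dots,F_w$ satisfies (a) or (b), then $\Pr\{p(\beta_A)\le p(\beta_B)\}\to1$. If they are all balanced, then with probability tending to one $p$ is non-decreasing over all null values $b\le\hat\beta$ simultaneously.
\end{theorem}

Case (b) includes the null values $\hat\beta+O(n^{-1/2})$ considered in the original proof.

\subsection{Counter-examples for exceptional flips}

Some condition on the flip is necessary. Consider a correctly specified Poisson model with log link, whose only nuisance parameter is an intercept with true value $0$. Let $x_i$ take each of the values $-1,0,1$ for a third of the observations, and let $F$ flip those with $x_i=0$. Write $N$ for the total count, $N_x$ for the count in group $x$, and
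\[
 \pi(b)=\frac1{1+2\cosh b},\qquad \bar x_b=2\pi(b)\sinh b .
\]
At the null fit, $r_ie_i=(x_i-\bar x_b)(Y_i-\mu_i)$, and the fitted count in group $0$ is $N\pi(b)$. Hence
\begin{equation}\label{eq:ex}
 S(I)-S(F)=2n^{-1/2}N\,\bar x_b\,\{\pi(b)-N_0/N\}.
\end{equation}

First take $\beta_*=1$, $\beta_A=-1/2$ and $\beta_B=1/2$. In probability, $\hat\beta\to1$ and $N_0/N\to\pi(1)<\pi(\pm1/2)$. With probability tending to one, (\ref{eq:ex}) is thus positive at $\beta_B$ and negative at $\beta_A$, so the probability in (\ref{eq:main}) tends to $0$. This flip is non-degenerate, because the values $-1-\bar x_1,\ \bar x_1,\ 1-\bar x_1$ of $W_*^{-1/2}Fr_*$ are not an affine function of $x$. Non-degeneracy is therefore not enough in case (a).

Next take $\beta_*=0$, so that $Fr_*=r_*$, and let $\beta_A=\hat\beta-2/\sqrt n$ and $\beta_B=\hat\beta-1/\sqrt n$. Since $\bar x_{\hat\beta}=(N_1-N_{-1})/N$, the delta method gives a nonsingular normal limit for $\sqrt n(\hat\beta,\,N_0/N-1/3)$. The event
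\[
 1<\sqrt n\,\hat\beta<2,\qquad \sqrt n\,(N_0/N-1/3)<-1
\]
thus has positive limiting probability. On it, $\beta_A<0<\beta_B$ and $\pi=1/3+O(1/n)$ at both points. For large $n$, (\ref{eq:ex}) is again positive at $\beta_B$ and negative at $\beta_A$. So non-degeneracy cannot be dropped from case (b).

\subsection{Consequences for the bisection search}

Bisection chooses its null values adaptively, and the simultaneous statement in Theorem~\ref{thm:glm} covers such choices. In linear models no search is needed. By the proof of Theorem~\ref{thm:lm}, $E_b(F_j)$ holds exactly when $b<t_j$, where $t_j=\ip{r-a}{W^{1/2}Y}/\kappa$ is computed from $F_j$. If $\kappa=0$, then $a=r$ by (\ref{eq:slope}), and we set $t_j=-\infty$. The bound $\inf\{b:p(b)\ge\alpha/2\}$ is then the $\lceil w\alpha/2\rceil$-th smallest $t_j$, in analogy with the formulas of \citet{hartigan} and \citet{cai}.

\section{Discussion}

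For the effective score in linear models, $\kappa\ge0$ is the inequality $r^T(I-F)r\ge0$ with which \citet{panarotto} conclude their proof. They obtain it from the diagonal form of $I-F$, and standardization destroys that argument. Deriving it from $\|a\|\le\|r\|$ handles both statistics at once. Neither the variance limit nor the equivalence of the two tests is then required.

For GLMs, the simplification comes from studying increments. At local null values the observed and the flipped statistic are both $O_p(1)$, so their separate limit laws do not determine how their order changes between $\beta_A$ and $\beta_B$. The slope of their difference determines it at once, however close the two values are. In Appendix~\ref{app:glm}, Step~2 replaces the original argument. The remaining material proves the expansion and the consistency that were assumed there, treats distant null values, and bounds the probability of the conditioning event.

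The auxiliary devices are classical. Orthogonality to the nuisance directions removes the first-order effect of the nuisance estimate, as in \citet{neyman}. Monotonicity of the mean function is a standard route to consistency of quasi-likelihood estimators \citep[see, e.g.,][]{chen}.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs of the theorems}

\subsection{Proof of Theorem~\ref{thm:lm}}

\begin{proof}
Here $W^{1/2}=V^{-1/2}$, $r$ and $a$ do not depend on $\theta$. Since $r-a$ is orthogonal to $W^{1/2}Z$,
\[
 G(\theta_b)=\ip{r-a}{W^{1/2}(Y-Xb-Z\hat{\boldsymbol\gamma}_b)}=\ip{r-a}{W^{1/2}Y}-\kappa b .
\]
This is non-increasing in $b$ by (\ref{eq:slope}), so $p$ is non-decreasing by (\ref{eq:p}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:glm}}\label{app:glm}

Call a non-random $n$-vector $c(\theta)$ \emph{regular} if $c_i$ and its first two derivatives are bounded on $\Theta$ by $CM_i^k$, with $C$ and $k$ independent of $i$ and $n$. Sums and entrywise products of regular vectors are regular. Their inner products are bounded, together with two derivatives. By the Cauchy--Schwarz inequality,
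\begin{equation}\label{eq:cs}
 \|c\|^4\le\Big(\frac1n\sum_iM_i^{3}c_i^2\Big)\Big(\frac1n\sum_iM_i^{-3}c_i^2\Big)\le\frac{C'}n\sum_iM_i^{-3}c_i^2 .
\end{equation}
Taking $c=Ut$ with $|t|=1$, we find $\lambda>0$ such that, as quadratic forms,
\begin{equation}\label{eq:gram}
 \frac1nU^TWU\ \ge\ \frac1n\sum_iM_i^{-3}u_iu_i^T\ \ge\ \lambda I\qquad\text{on }\Theta .
\end{equation}
The columns of $W^{1/2}U$ are regular, so (\ref{eq:gram}) shows that $H$ and $P$ preserve regularity and that $\|r\|^2\ge\lambda$. In particular $r$ is regular, as is $\E e$. Since $\|Fr\|=\|r\|$, balanced flips are non-degenerate.

We say that a relation holds \emph{locally} if, for any random sequence $\delta_n=o_p(1)$, it holds uniformly over parameter values within $\delta_n$ of the true one.

\begin{lemma}\label{lem}
Let $c$ be regular and $L=\ip ce$. Then $L(\theta_*)=O_p(n^{-1/2})$, $\sup_\Theta|L-\E L|=o_p(1)$ and, locally,
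\begin{equation}\label{eq:lin}
 L(\theta)-L(\theta')=\ip{c_*}{W_*^{1/2}U(\theta'-\theta)}+o_p(1)\,|\theta'-\theta| .
\end{equation}
\end{lemma}

\begin{proof}
Write $L=n^{-1}\sum_ih_i(Y_i-\mu_i)$, where $h=V^{-1/2}c$ is regular. Its first two derivatives are bounded on $\Theta$ by $Cn^{-1}\sum_iM_i^k(1+|Y_i|)$, which has bounded expectation. At each $\theta$, both $L$ and $\nabla L$ have variance $O(1/n)$. Chebyshev's inequality at $\theta_*$ gives the first claim, since $\E L(\theta_*)=0$. Applied on a finite net of $\Theta$ and combined with the bound on $\nabla L$, it gives the second.

The residuals have mean zero at $\theta_*$, so $\E\nabla L(\theta_*)=-n^{-1}U^TW_*^{1/2}c_*$. By Chebyshev's inequality and the bound on the second derivatives, $\nabla L$ is locally within $o_p(1)$ of this vector. The mean value theorem gives (\ref{eq:lin}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
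\emph{Step 1: location of the fits.} Take $c=W^{1/2}U(\theta_*-\theta)$. By the mean value theorem and (\ref{eq:gram}),
\[
 \ip{c}{\E e}=\frac1n\sum_i\frac{d_i\tilde d_i}{v_i}\{u_i^T(\theta_*-\theta)\}^2\ge\lambda|\theta-\theta_*|^2 .
\]
Here $\tilde d_i$ is a value of $d_i$ between $\theta$ and $\theta_*$. It has the sign of $d_i$, so $d_i\tilde d_i/v_i\ge M_i^{-3}$. At $\theta_b$ we have $He=0$, hence $\ip ce=(\beta_*-b)\ip re$. Lemma~\ref{lem} now gives, uniformly in $b$,
\begin{equation}\label{eq:loc}
 \lambda|\theta_b-\theta_*|^2\le(\beta_*-b)\,\ip re(\theta_b)+o_p(1).
\end{equation}
The factor $\ip re$ vanishes at $\hat\theta$ and is uniformly $O_p(1)$. Thus $\hat\theta-\theta_*=o_p(1)$, and $\theta_b-\theta_*=o_p(1)$ locally in $b$.

\medskip
\emph{Step 2: the slope.} The vector $a$ is $(I-H)Fr$ times a factor of at least one, and $(I-P)r=0$. So (\ref{eq:slope}) gives
\[
 2\kappa\ge\|(I-P)(r-a)\|^2\ge\|(I-P)Fr\|^2,
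\]
and $\liminf\kappa_*>0$ by non-degeneracy. The uniformly Lipschitz function $\|(I-H)Fr\|^2$ is also at least $\|(I-P)Fr\|^2$. For large $n$ it is therefore bounded away from zero on a fixed closed ball around $\theta_*$. On the part of $\Theta$ in this ball $a$ is regular, and Lemma~\ref{lem} applies to $G$ there.

Work locally in $b<b'$, and put $\Delta=\theta_{b'}-\theta_b$. The nuisance scores vanish at both fits, so (\ref{eq:lin}) for the columns of $W^{1/2}Z$ reads $n^{-1}Z^TW_*U\Delta=o_p(1)|\Delta|$. Since $n^{-1}Z^TW_*Z\ge\lambda I$, this forces $|\Delta|=O_p(1)(b'-b)$. Now apply (\ref{eq:lin}) to $r-a$, which is orthogonal to $W^{1/2}Z$:
\[
 G(\theta_b)-G(\theta_{b'})=(b'-b)\{\kappa_*+o_p(1)\}.
\]
Hence, with probability tending to one, $G(\theta_b)$ is locally strictly decreasing in $b$. In case (b) it follows that, with probability tending to one,
\begin{equation}\label{eq:imp}
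 E_{b'}\ \text{implies}\ E_b\qquad\text{whenever}\quad\beta_A\le b<b'\le\hat\beta .
\end{equation}

\medskip
\emph{Step 3: distant null values.} In case (a), balance and Lemma~\ref{lem} give $\ip{Fr}{e}=o_p(1)$ and $\|(I-H)Fr\|/\|r\|\to1$, uniformly on $\Theta$. So $\ip ae(\theta_b)=o_p(1)$ uniformly in $b$. If $b<\beta_*$ and $E_b$ fails, then $\ip re\le\ip ae$ at $\theta_b$, and (\ref{eq:loc}) gives $\beta_*-b\le\delta_n$ for some $\delta_n=o_p(1)$ that does not depend on $b$. Thus $E_b$ holds for every $b<\beta_*-\delta_n$, while Step~2 covers $\beta_*-\delta_n\le b<b'\le\hat\beta$. This proves (\ref{eq:imp}) without the restriction $b\ge\beta_A$. Both statements on p-values now follow from (\ref{eq:p}) and a union bound over the flips.

\medskip
\emph{Step 4: the conditioning event.} By (\ref{eq:imp}),
\[
 \Pr(E_{\beta_B}\setminus E_{\beta_A})\to0,\qquad \Pr(E_{\beta_B})\ge\Pr(E_{\hat\beta})-o(1).
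\]
To obtain (\ref{eq:main}), it suffices to show that $\Pr(E_{\hat\beta})\to1/2$. Let $c=(I-P)Fr$ and $L=\ip ce$. Since $Pe=0$ at $\hat\theta$, we have $E_{\hat\beta}=\{L(\hat\theta)<0\}$ for both statistics.

Apply Lemma~\ref{lem} between $\theta_*$ and $\hat\theta$. For the columns of $W^{1/2}U$ it gives $\hat\theta-\theta_*=O_p(n^{-1/2})$, by (\ref{eq:gram}). For $c$, which is orthogonal to those columns, it then gives $\sqrt nL(\hat\theta)=\sqrt nL(\theta_*)+o_p(1)$. Now $\sqrt nL(\theta_*)$ is a sum of independent centered terms whose third absolute moments add up to $O(n^{-1/2})$. Its variance is at least $n^{-1}\sum_iM_i^{-2}c_i(\theta_*)^2$, which stays away from zero by (\ref{eq:cs}) and non-degeneracy. Lyapunov's central limit theorem gives $\Pr\{L(\hat\theta)<0\}\to1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
Let $c$ be regular and fix $\theta$. With respect to the signs, the fourth moment of $\ip{Fr}{c}=n^{-1}\sum_if_ir_ic_i$ is at most $3n^{-4}(\sum_ir_i^2c_i^2)^2=O(n^{-2})$. This is summable in $n$, so almost surely $\ip{Fr}{c}\to0$ on a countable dense subset of $\Theta$. The convergence is uniform on $\Theta$, because the Lipschitz constants are bounded independently of $n$ and $F$. Taking $c=\E e$ gives one condition of balance. Taking the columns of $W^{1/2}U$ and using (\ref{eq:gram}) gives the other.
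\end{proof}

\end{document}
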